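\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Convex Blind Deconvolution beyond Gaussian Codes:\\ Universality and the Fourth-Moment Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two signals, lying in known subspaces of dimensions $K$ and $N$, are to be recovered from their circular convolution of length $L$. Ahmed, Recht and Romberg proved that nuclear norm minimization achieves this when the second subspace is spanned by a Gaussian coding matrix and $L\gtrsim(K+N)\log^3L$, up to coherence factors. Their argument needs the code to be independent across frequencies. Independence across time gives this only in the Gaussian case.

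We show that independence across time is enough. If the coding matrix has independent subgaussian rows, for instance random signs, the same program succeeds once $L\gtrsim K\log L+N$, with the same coherence factors and no restriction on the support of the filter. If the entries are independent with a bounded moment of some order $p>4$, it succeeds once $L\gtrsim K\log^2L+N$.

The exponent four cannot be lowered. For every $p<4$ there is an entry distribution with a finite $p$th moment for which the program fails although $L/(K+N)$ grows as a power of $L$.
\end{abstract}

\section{Introduction}

We study the separation of two real signals $w$ and $x$ of length $L$ from the single observation $y=w*x$, where $*$ is circular convolution. Following Ahmed, Recht and Romberg \cite{ARR}, we assume
\[
w=\bB h,\quad h\in\R^K,\qquad\qquad x=\bC m,\quad m\in\R^N,
\]
with $\bB$ and $\bC$ known. The matrix $\bB$ is deterministic with orthonormal columns, and $\bC$ is random. One may think of $m$ as a message, $\bC$ as a code and $w$ as a channel.

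The guarantee in \cite{ARR} is for Gaussian $\bC$. Its authors expected other distributions to work as well, and they identified the obstacle: the proof treats different frequencies as independent measurements. For a matrix of random signs the Fourier coefficients are only uncorrelated. This paper removes the obstacle, finds the number of moments that the entries need, and lowers the number of samples.

\subsection{Notation}

Time and frequency are indexed by $\mathbb{Z}_L$, and $\hat s(\omega)=\sum_ts_t\mathrm{e}^{-2\pi\mathrm{i}\omega t/L}$. For a function $f$ of frequency we write
\[
\av{f}=\frac1L\sum_\omega f(\omega),\qquad \|f\|_2=\av{|f|^2}^{1/2},
\]
so that $\|\hat s\|_2$ equals the Euclidean norm $\|s\|_2$. The operator, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The standard basis vectors are $e_t$, the entrywise product is $\odot$, and $t_+=\max(t,0)$. The positive constants $C$ and $c$ may change from line to line.

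\subsection{Matrix observations and convex relaxation}

For $u\in\R^K$ and $v\in\R^N$ put $\beta_u=\widehat{\bB u}$ and $g_v=\widehat{\bC v}$. Let $\cA$ be the linear map on $\R^{K\times N}$ with $\cA(uv^T)=\beta_ug_v$. Then $\hat y=\cA(\bX_0)$ for $\bX_0=hm^T$, and $\bX_0$ determines $w$ and $x$ up to scale. The program proposed in \cite{ARR} is
\begin{equation}\label{eq:nn}
\min_{\bX\in\R^{K\times N}}\ \|\bX\|_*\quad\text{subject to}\quad\cA(\bX)=\hat y.
\end{equation}
We analyze it without modification.

\subsection{Main results}

Define $b_\omega\in\mathbb{C}^K$ by $\beta_u(\omega)=b_\omega^*u$, so that $L^{-1}\sum_\omega b_\omega b_\omega^*=\bI$. In this normalization the coherences of \cite{ARR} are
\[
\mu_{\max}^2=\frac1K\max_\omega\|b_\omega\|_2^2,\qquad
\mu_h^2=\frac{\max_\omega|\hat w(\omega)|^2}{\|h\|_2^2}.
\]
They satisfy $1\le\mu_h^2\le\mu_{\max}^2K\le L$. Theorem~1 of \cite{ARR}, in its corrected version, assumes that $\bC$ has independent $\mathrm{Normal}(0,1/L)$ entries, that the columns of $\bB$ are supported on a short interval, and that
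\begin{equation}\label{eq:old}
L\ge C_\alpha\max(\mu_{\max}^2K,\ \mu_h^2N)\log^3L.
\end{equation}
It concludes that \eqref{eq:nn} returns $\bX_0$ with probability $1-O(L^{1-\alpha})$.

We assume that $\E\bC=0$ and $\E\bC^T\bC=\bI$, and that one of the following holds.
\begin{itemize}
\item[(S)] The rows of $\bC$ are independent, and $\E\exp(L(\bC v)_t^2/\tau^2)\le2$ for all $t$ and all unit vectors $v$.
\item[(M)] The entries of $\bC$ are independent, and $\E|\sqrt L\,\bC_{tn}|^p\le\tau^p$ for all $t,n$, where $p>4$.
\end{itemize}
Neither model requires symmetry or identical distributions. Under (S) the entries within a row may be dependent.

\begin{thm}\label{th:main}
Let $\bB$ be any $L\times K$ matrix with orthonormal columns, and fix nonzero $h\in\R^K$ and $m\in\R^N$.
\begin{itemize}
\item[(a)] Under \textup{(S)} there are $C,c>0$, depending only on $\tau$, such that if
\begin{equation}\label{eq:LS}
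L\ge C\,(\mu_{\max}^2K\log L+\mu_h^2N),
\end{equation}
then $\bX_0$ is the unique solution of \eqref{eq:nn} with probability at least $1-\exp(-cL/(\mu_{\max}^2K))$.
\item[(b)] Under \textup{(M)} there is $C$, depending only on $p$ and $\tau$, such that if
\begin{equation}\label{eq:LM}
L\ge C\,(\mu_{\max}^2K\log^2L+\mu_h^2N),
\end{equation}
then $\bX_0$ is the unique solution of \eqref{eq:nn} with probability at least $1-CNL^{1-p/2}$.
\end{itemize}
\end{thm}

Part (a) contains the theorem of \cite{ARR}, since a constant $C=O(\alpha)$ makes the failure probability at most $L^{-\alpha}$. In part (b) the failure probability is $O(L^{2-p/2})$. In both parts the message length carries no logarithm. For bounded coherences, \eqref{eq:LS} exceeds the order of the number $K+N-1$ of degrees of freedom only by the logarithm on $K$.

The second theorem shows that no power of $\log L$ can compensate for having fewer than four moments.

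\begin{thm}\label{th:fail}
Let $2<r<4$ and $\epsilon=(4-r)/12$. Let the entries of $\sqrt L\,\bC$ be independent copies of a symmetric variable $\xi$ of unit variance with $\Prob\{|\xi|>t\}=(t_0/t)^r$ for $t\ge t_0$. Take $K=N=\lfloor L^{1-\epsilon}\rfloor$, and let $\bB$ consist of the first $K$ columns of the identity. Then the probability that $\bX_0$ is a solution of \eqref{eq:nn} tends to zero as $L\to\infty$, uniformly over nonzero $h$ and $m$.
\end{thm}

Here $\xi$ has all moments of order below $r$, and $\mu_{\max}=\mu_h=1$ if $h$ is a standard basis vector. We do not settle the endpoint $p=4$, or whether \eqref{eq:LM} needs its second logarithm.

The proof of Theorem~\ref{th:main} also covers noisy data.

\begin{cor}\label{cor:noise}
Under the hypotheses of either part of Theorem~\ref{th:main}, and with the same probability, the following holds for all $\delta\ge0$ and all $y$ with $\|y-w*x\|_2\le\delta$. Every minimizer $\tilde\bX$ of $\|\bX\|_*$ subject to $\|\cA(\bX)-\hat y\|_2\le\delta$ satisfies
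\[
\big\|\tilde\bX(\bI-mm^T/\|m\|_2^2)\big\|_*\le C\delta,\qquad
\|\tilde\bX-\bX_0\|_F\le C\mu_{\max}\sqrt K\,\delta.
\]
\end{cor}

\subsection{Application: channel protection with sign matrices}

Encode a message of length $N$ with an $L_0\times N$ matrix of independent signs, and send it through an unknown channel with $K\le L_0$ taps. Without a cyclic prefix, the receiver sees a linear convolution of length $L=L_0+K-1$. This is a circular convolution once $K-1$ zero rows are appended to the code. The padding destroys independence across frequencies even for a Gaussian code, but after normalization (S) holds with an absolute constant $\tau$. By Theorem~\ref{th:main}, the message and the channel are then recovered up to scale at a \emph{constant rate} $N/L$, for any fixed channel with bounded $\mu_h$ and at most $cL/\log L$ taps.

\subsection{Other related work}

The golfing analysis of \cite{ARR} was extended to several users by Ling and Strohmer \cite{LS} and by Jung, Krahmer and St\"oger \cite{JKS}, the latter for general $\bB$. Noise is studied in \cite{KS,CFWY}. These guarantees use Gaussian codes and have at least two logarithmic factors on both dimensions. Among nonconvex methods for Gaussian codes, Li, Ling, Strohmer and Wei \cite{LLSW} need $L\gtrsim\mu_h^2\max(K,N)\log^2L$. Recently Pinilla and Egiazarian \cite{PE} reached $L\gtrsim\mu_h^2(K\log K+N)+\mu_{\max}^2K\log K$ with an invex formulation. To compare, note that $\log L$ in \eqref{eq:LS} may be replaced by $\log(2\mu_{\max}^2K)$ at the cost of a constant, and that $\mu_h^2$ does not multiply $K$ there.

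The closest work with non-Gaussian randomness in time is that of Ahmed \cite{Ahm} and of Hameed and Ahmed \cite{HA}. They analyze gradient descent for inputs modulated by random signs, with polylogarithmic oversampling. Their model uses less randomness than ours and is not covered here. Bahmani and Romberg \cite{BR} use a convex program, but observe the signal through many random masks. We know of no earlier guarantee for \eqref{eq:nn} from one convolution when $\bC$ has independent non-Gaussian entries.

Our proof draws on several existing ideas. Pairing an inexact certificate with $\ell_1$ estimates comes from PhaseLift \cite{CSV}. The use of contraction on the unit ball of a subspace of $\ell_1$ is Talagrand's \cite{Tal}, and our frequency weight is built by Rubio de Francia's iteration \cite{RdF}. The Gaussian near-isometries in Lemma~\ref{lm:gauss} that involve no clipping are of a familiar kind; see \cite[Lemma~1]{PE}. We couple $\bC$ to a Gaussian matrix by van Handel's theorem \cite{vH}; Chen and Sanz-Alonso \cite{CSA} use such a coupling to expand polynomial moments. The fourth moment is also the classical threshold for the norm of a random matrix \cite{BSY}. What we add is a weighted $\ell_1$ recovery condition that can be carried through the coupling, using the fact that the conditional variance of the coupling is the same at every frequency.

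\section{Proof of main theorems}

By scaling we take $\|h\|_2=\|m\|_2=1$. Write
\[
\kappa=\mu_{\max}^2K,\qquad\mu=\mu_h,\qquad W=\beta_h,\qquad g=g_m.
\]
Lemma~\ref{lm:weight} in Section~\ref{sec:support} constructs a deterministic even weight $q$ on the frequencies with
\begin{equation}\label{eq:q}
\max(1,|W|)\le q\le2\mu,\qquad\|q\|_2\le2.
\end{equation}
For $a\in\R^K$ and a parameter $J\ge1$, define a norm and a cutoff by
\[
\dn{a}=\av{q|\beta_a|},\qquad\vartheta_a=\Big(1-\frac{|\beta_a|}{Jq}\Big)_+ .
\]
Note that $\vartheta_a|\beta_a|\le Jq/4$.

Three quantities describe the code. The first measures quadratic fluctuations:
\[
Q_J(\bC)=\sup\big|\av{f\,(g_v\overline{g_{v'}}-v^Tv')}\big|.
\]
The supremum is over the following triples $(f,v,v')$, where $\|u\|_2\le1$, $\|v\|_2\le1$ and $\dn{a}\le1$:
\begin{itemize}
\item[(i)] $(|\beta_u|^2,m,m)$;
\item[(ii)] $(\varphi^2,v,v)$ with $\varphi\in\{1,|W|,q\}$;
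\item[(iii)] $(\overline W\beta_u,v,m)$ and $(W\vartheta_a\overline{\beta_a},v,m)$ with $v\perp m$.
\end{itemize}
In every case $\av{|f|}\le4$. The second measures the energy in spectral peaks:
\[
U_\Lambda(\bC)=\sup_{\|v\|_2\le1}\big\|q\,(|g_v|-\Lambda)_+\big\|_2.
\]
The third measures how far $|g|^2$ is from $1$, with an allowance for its peaks:
\begin{equation}\label{eq:S}
S_\Lambda(\bC)=\sup_{\dn{a}\le1}\ \max_{f\in\{q|\beta_a|,\,\overline W\beta_a\}}
\Big(\big|\av{(|g|^2-1)f}\big|-16\,\av{(|g|-\Lambda)_+^2\,q|\beta_a|}\Big).
\end{equation}

\subsection{A sufficient condition for recovery}

Given a function $\ell:(0,1)\to[1,\infty)$, define in turn
\begin{equation}\label{eq:const}
J=64\,\ell(\tfrac18)^2,\quad\eta_1=\frac1{800J},\quad\Lambda_1=\ell(\eta_1),\quad
\eta=\frac1{5000\Lambda_1},\quad\Lambda=\frac{3\ell(\eta)}{\eta}.
\end{equation}
Decompose a matrix $\bZ\in\R^{K\times N}$ as
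\[
\bZ=am^T+\bZ',\qquad\bZ'=hb^T+\bZ_\perp,
\]
where $a=\bZ m$, $\bZ'=\bZ(\bI-mm^T)$ and $b=\bZ'^Th$. Thus $b\perp m$ and $\bZ_\perp=(\bI-hh^T)\bZ(\bI-mm^T)$.

\begin{prop}\label{pr:det}
Suppose that
\begin{equation}\label{eq:good}
Q_J(\bC)\le\eta,\qquad S_\Lambda(\bC)\le\eta,\qquad
U_{\ell(\epsilon)}(\bC)\le\epsilon\ \text{ for }\epsilon\in\{\tfrac18,\eta_1,\eta\}.
\end{equation}
Then every $\bZ$ satisfies, with $d=\|\cA(\bZ)\|_2$,
\begin{align}
\dn{a}&\le120\,(\|\bZ'\|_*+d),\label{eq:d1}\\
\|\bZ'\|_*+d&\le13\Lambda_1(\|\bZ_\perp\|_*+d),\label{eq:d2}\\
|h^Ta|&\le\tfrac12\|\bZ_\perp\|_*+52\,d.\label{eq:d3}
\end{align}
\end{prop}

\begin{proof}
Since $Q_J\le1/8$, unit vectors $u,v$ satisfy
\begin{equation}\label{eq:basic}
\|g\beta_u\|_2\le2,\qquad\|qg_v\|_2\le3,\qquad\|Wg_v\|_2^2\ge\tfrac78.
\end{equation}
Expand a matrix $\bX$ in singular vectors and apply Cauchy--Schwarz to each term. For any set $I$ of frequencies this gives
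\[
\av{q|\cA(\bX)|}\le3\|\bX\|_*,\qquad
\av{1_I\,q|g||\cA(\bX)|}\le2\|\bX\|_*\sup_{\|v\|_2\le1}\|1_Iqg_v\|_2.
\]
As $g\beta_a=\cA(\bZ)-\cA(\bZ')$, it follows that
\begin{equation}\label{eq:star}
\av{1_I|g|^2q|\beta_a|}\le3d+2\|\bZ'\|_*\sup_{\|v\|_2\le1}\|1_Iqg_v\|_2.
\end{equation}

\emph{Proof of \eqref{eq:d1}.} Use $S_\Lambda\le\eta$ with $f=q|\beta_a|$, homogeneity in $a$, and \eqref{eq:star} with $I=\mathbb{Z}_L$:
\[
\tfrac78\dn{a}\le17\av{|g|^2q|\beta_a|}\le17(3d+6\|\bZ'\|_*).
\]

\emph{Proof of \eqref{eq:d2}.} Put $s=\|\bZ_\perp\|_*+d$. It suffices to show $\|b\|_2\le12\Lambda_1s$, so we may assume $\|b\|_2=1$ and $s\le1$. By \eqref{eq:d1}, $a_0=a/240$ has $\dn{a_0}\le1$. Let $\vartheta=\vartheta_{a_0}$. From $1-\vartheta\le|\beta_{a_0}|/(Jq)$ we get $\av{(1-\vartheta)q^2}\le1/J$, and so
\[
\|(1-\vartheta)^{1/2}qg_b\|_2\le\ell(\tfrac18)J^{-1/2}+\tfrac18=\tfrac14.
\]
Hence $\av{\vartheta|Wg_b|^2}\ge\frac78-\frac1{16}>\frac34$. The second triple in (iii) gives $|\av{\vartheta\,\overline{Wg_b}\,g\beta_a}|\le240\eta\le\frac14$. Therefore the function
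\[
F=g\beta_a+Wg_b=\cA(\bZ)-\cA(\bZ_\perp)
\]
satisfies $|\av{\vartheta\,\overline{Wg_b}\,F}|\ge\frac12$. The first expression for $F$ gives $\|\vartheta F\|_2\le180J+3\le200J$. The second gives $\av{q|F|}\le3s$. Using $|g_b|\le\Lambda_1+(|g_b|-\Lambda_1)_+$, we obtain
\[
\tfrac12\le\Lambda_1\av{q|F|}+U_{\Lambda_1}\|\vartheta F\|_2\le3\Lambda_1s+\tfrac14,
\]
as required.

\emph{Proof of \eqref{eq:d3}.} Take $I=\{|g|>\Lambda\}$. Then $\|1_Iq\|_2\le3/\Lambda$, so $\|1_Iqg_v\|_2\le\eta+3\ell(\eta)/\Lambda=2\eta$ for $\|v\|_2\le1$. The rows of $\bZ'$ are orthogonal to $m$, so the first triple in (iii) gives
\[
|\av{|g|^2\overline W\beta_a}|=\big|\av{\overline{Wg}\,(\cA(\bZ)-\cA(\bZ'))}\big|\le3d+\eta\|\bZ'\|_*.
\]
Now $h^Ta=\av{\overline W\beta_a}$. The bound on $S_\Lambda$, followed by \eqref{eq:star}, \eqref{eq:d1} and \eqref{eq:d2}, yields
\begin{align*}
|h^Ta|&\le3d+\eta\|\bZ'\|_*+\eta\dn{a}+16(3d+4\eta\|\bZ'\|_*)\\
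&\le51d+185\eta(\|\bZ'\|_*+d)\ \le\ 51d+\tfrac12(\|\bZ_\perp\|_*+d).\qedhere
\end{align*}
\end{proof}

\subsection{Theorem \ref{th:main} and Corollary \ref{cor:noise}: recovery and stability}

Take $\ell$ from Lemma~\ref{lm:subg} under (S) and from Lemma~\ref{lm:heavy} under (M). The numbers in \eqref{eq:const} then depend only on the parameters of the model, and these lemmas give \eqref{eq:good} with the required probability.

Let $\bX_0+\bZ$ be a minimizer in Corollary~\ref{cor:noise}. Since $\bX_0$ is feasible, $d\le2\delta$ and $\|\bX_0+\bZ\|_*\le\|\bX_0\|_*$. The sum of $hm^T$ and the polar factor of $\bZ_\perp$ has operator norm one. Pairing $\bX_0+\bZ$ with this sum gives
\[
\|\bX_0+\bZ\|_*\ge\|\bX_0\|_*+h^Ta+\|\bZ_\perp\|_*.
\]
By \eqref{eq:d3}, $\|\bZ_\perp\|_*\le104d$. Then \eqref{eq:d1} and \eqref{eq:d2} give $\|\bZ'\|_*+\dn{a}\le C\delta$. Lemma~\ref{lm:width} gives $\|a\|_2\le\|q\beta_a\|_2\le\sqrt{2\kappa}\,\dn{a}$. This proves the corollary, and its case $\delta=0$ is Theorem~\ref{th:main}.\qed

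\subsection{Theorem \ref{th:fail}: failure below four moments}

Let $L$ be large. Partition $\mathbb{Z}_L$ into at most $4L/K$ intervals, each of length between $K/4$ and $K/2$. Let $s_{tn}$ be the $n$th column of $\bC$ with its $t$th entry set to zero, and consider the event
\[
E_{tn}=\{|\bC_{tn}|\ge L^\epsilon\}\cap\{\|\hat s_{tn}\|_\infty\le\log L\}.
\]
Its two parts are independent. Conditioning on the magnitudes of the entries and using Hoeffding's inequality gives $\E\|\hat s_{tn}\|_\infty\le C\sqrt{\log L}$. Hence $\Prob(E_{tn})\ge cL^{-r(1/2+\epsilon)}$.

For fixed $n$ these events are disjoint, because $\|s\|_\infty\le\|\hat s\|_\infty$. Different columns are independent. So a given interval contains no time $t$ at which some $E_{tn}$ occurs with probability at most
\[
\exp\big(-cKNL^{-r(1/2+\epsilon)}\big)\le\exp\big(-cL^{(4-r)^2/12}\big).
\]
With probability tending to one, we can therefore select such a pair $(t,n)$ in every interval. The windows $\{t,\dots,t+K-1\}$ of the selected times cover $\mathbb{Z}_L$.

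Suppose that $\bX_0$ solves \eqref{eq:nn}. Then there is a multiplier $\lambda\in\R^L$ for which the matrix $\mathbf{Y}_{kn}=\lambda^T(e_k*\bC e_n)$, $0\le k<K$, is a subgradient of the nuclear norm at $\bX_0$. Thus $\|\mathbf{Y}\|\le1$ and $\lambda^Ty=h^T\mathbf{Y}m=1$. For a selected pair,
\[
\mathbf{Y}_{kn}=\bC_{tn}\lambda_{t+k}+\lambda^T(e_k*s_{tn}).
\]
As a vector in $k$, the last term has norm at most $\|\lambda\|_2\log L$. The restriction of $\lambda$ to each window thus has norm at most $L^{-\epsilon}(1+\|\lambda\|_2\log L)$. Summing squares over the windows,
\[
\|\lambda\|_2\le2\sqrt{L/K}\,L^{-\epsilon}(1+\|\lambda\|_2\log L),
\]
so $\|\lambda\|_2\le CL^{-\epsilon/2}$. This forces $\|y\|_2\ge cL^{\epsilon/2}$, which has probability $O(L^{-\epsilon})$ because $\E\|y\|_2^2=1$.\qed

\subsection{Key lemmas}

Call an event \emph{likely} if there are $C,c>0$ such that it has probability at least $1-\mathrm{e}^{-cL/\kappa}$ whenever $L\ge C(\kappa\log L+\mu^2N)$. The constants may depend on $\tau$ and on parameters declared fixed, but not on $L,K,N,\bB,h$ or $m$. We always take $C\ge3$, so that $\log L\ge1$. A fixed number of likely events have a likely intersection. By enlarging $C$, an event is likely if its failure probability is at most $C'L^{C'}\mathrm{e}^{-c'L/\kappa}$ or $(C')^N\mathrm{e}^{-c'L/\mu^2}$.

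Let $\bG$ be an $L\times N$ matrix with independent $\mathrm{Normal}(0,1/L)$ entries. Put $\gamma_v=\widehat{\bG v}$ and $\gamma=\gamma_m$.

\begin{lem}[Gaussian codes]\label{lm:gauss}
For fixed $\eta\in(0,1)$, $J\ge1$ and $R>0$, the following events are likely:
\begin{itemize}
\item[(a)] $Q_J(\bG)\le\eta$;
\item[(b)] $U_{3/\eta}(\bG)\le\eta$;
\item[(c)] $|\av{(\zeta-\E\zeta)f}|\le\eta$ for all $f\in\{q|\beta_a|,\overline W\beta_a:\dn{a}\le1\}$, where $\zeta=\min(|\gamma|^2,R^2)$.
\end{itemize}
\end{lem}

\begin{lem}[Subgaussian codes]\label{lm:subg}
Under \textup{(S)} there is $\ell:(0,1)\to[1,\infty)$, depending only on $\tau$, such that for fixed $\eta\in(0,1)$, $J\ge1$ and $\Lambda\ge\ell(\eta)$ the event
\begin{equation}\label{eq:three}
\max\{Q_J(\bC),\,U_\Lambda(\bC),\,S_\Lambda(\bC)\}\le\eta
\end{equation}
is likely. This remains true with $4$ in place of $16$ in \eqref{eq:S}.
\end{lem}

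\begin{lem}[Heavy-tailed codes]\label{lm:heavy}
Under \textup{(M)} there is $\ell:(0,1)\to[1,\infty)$, depending only on $p$ and $\tau$, with the following property. For $\eta\in(0,1)$, $J\ge1$ and $\Lambda\ge\ell(\eta)$ there is $C=C(p,\tau,\eta,J,\Lambda)$ such that \eqref{eq:LM} implies \eqref{eq:three} with probability at least $1-CNL^{1-p/2}$.
\end{lem}

\section{Concentration and comparison inequalities}

We freely use the scalar Bernstein and Marcinkiewicz--Zygmund inequalities, symmetrization, the contraction principle, Gaussian concentration and the Sudakov--Fernique comparison; see \cite{LT}. The last of these gives Chevet's inequality: if $T\subset\R^L$ lies in the ball of radius $R$ and $s\sim\mathrm{Normal}(0,\bI/L)$, then
\begin{equation}\label{eq:chevet}
\E\sup_{z\in T,\ \|v\|_2\le1}z^T\bG v\le\sqrt2\,\Big(R\sqrt{N/L}+\E\sup_{z\in T}|z^Ts|\Big).
\end{equation}
We also need the following four results.

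\begin{prop}[Tropp {\cite[Theorems 4.1 and 6.2]{Tro}}]\label{pr:tropp}
For fixed Hermitian $K\times K$ matrices $\bH_j$ and independent standard normal $\nu_j$,
\[
\E\Big\|\sum_j\nu_j\bH_j\Big\|\le C\Big\|\sum_j\bH_j^2\Big\|^{1/2}\sqrt{\log2K}.
\]
If $\bX_j$ are independent, centered and Hermitian, $\E\bX_j^k\preceq\frac{k!}2R^{k-2}\bH_j^2$ for $k\ge2$, and $\sigma^2=\|\sum_j\bH_j^2\|$, then
\[
\Prob\Big\{\lambda_{\max}\Big(\sum_j\bX_j\Big)\ge t\Big\}\le K\exp\Big(-\frac{t^2}{2\sigma^2+2Rt}\Big).
\]
\end{prop}

\begin{prop}[van Handel {\cite[Corollary 1.2]{vH}}; see also \cite{ST}]\label{pr:vh}
Let $X$ be a centered random vector in $\R^N$ with $\Prob\{|v^TX|>t\}\le2\mathrm{e}^{-t^2/2}$ for all unit $v$ and all $t\ge0$. Then $X$ can be coupled with a standard Gaussian vector $Y$ so that $X=c_0\E[Y\mid X]$, where $c_0$ is a universal constant.
\end{prop}

\begin{prop}[Vershynin {\cite[Theorem 1.1 and (1.4)]{Ver}}]\label{pr:ver}
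Let $4<r<5$. If the $L\times N$ matrix $\bX$ has independent centered entries with $r$th absolute moments at most $1$, and $\bD$ is deterministic, then $\E\|\bD\bX\|\le C_r(\|\bD\|\sqrt N+\|\bD\|_F)$.
\end{prop}

\begin{prop}[Einmahl and Li {\cite[Theorem 4]{EL}}]\label{pr:el}
Let $X_j$ be independent centered vectors with finite $p$th moments, $p>2$, in a finite-dimensional normed space. Let $\sigma^2$ be the supremum of $\sum_j\E\phi(X_j)^2$ over linear functionals $\phi$ of norm at most $1$. Then for $t>0$,
\[
\Prob\Big\{\Big\|\sum_jX_j\Big\|\ge2\E\Big\|\sum_jX_j\Big\|+t\Big\}
\le\mathrm{e}^{-t^2/(3\sigma^2)}+C_p\,t^{-p}\sum_j\E\|X_j\|^p.
\]
\end{prop}

The last result applies to seminorms by passing to a quotient.

\section{Proof of key lemmas}

\subsection{Proof of Lemma \ref{lm:gauss}}

For unit $v$, the variables $\gamma_v(\omega)$ are orthonormal, with $\E|\gamma_v(\omega)|^4\le3$ and $\E|\gamma_v(\omega)|^{2k}\le2^kk!$. They are independent within each of the two halves $0\le\omega\le L/2$ and $L/2<\omega<L$.

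\emph{Triples (i).} Apply Proposition~\ref{pr:tropp} on each half to $\pm L^{-1}(|\gamma(\omega)|^2-1)b_\omega b_\omega^*$. Since $(b_\omega b_\omega^*)^k\preceq\kappa^{k-1}b_\omega b_\omega^*$, both $R$ and $\sigma^2$ are $O(\kappa/L)$. The failure probability is at most $4K\mathrm{e}^{-c\eta^2L/\kappa}$.

\emph{Triples (ii).} For fixed unit $v$, the variable $\|\varphi\gamma_v\|_2^2$ is a sum of independent $\chi_1^2$ variables with weights $\varphi(\omega)^2/L$. The weights are at most $4\mu^2/L$ and sum to at most $4$. Bernstein's inequality and a $\frac14$-net of the sphere bound the failure probability by $2\cdot9^N\mathrm{e}^{-c\eta^2L/\mu^2}$. In particular, \eqref{eq:basic} is likely for $\bG$.

\emph{Part (b).} Let $\Lambda=3/\eta$ and $\|v\|_2\le1$. The elementary bound
\begin{equation}\label{eq:elem}
(t-\Lambda)_+\le t^2/(4\Lambda)
\end{equation}
shows that $\|q(|\gamma_v|-\Lambda)_+\|_2$ has mean at most $1/\Lambda=\eta/3$. As a function of $\sqrt L\,\bG$ it is $2\mu/\sqrt L$-Lipschitz. So it exceeds $2\eta/3$ with probability at most $\mathrm{e}^{-c\eta^2L/\mu^2}$. Take a union bound over an $\eta/9$-net of the unit ball with at most $(1+18/\eta)^N$ points. By \eqref{eq:basic}, passing from the net to the ball costs at most $\eta/3$.

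\emph{Triples (iii).} Condition on $\bG m$, which is independent of the restriction of $\bG$ to $m^\perp$. Each $f$ in (iii) satisfies $f(-\omega)=\overline{f(\omega)}$. Hence $\bar f\gamma$ is the transform of a real vector $z_f$, and $\av{f\gamma_v\bar\gamma}=z_f^T\bG v$.

Fix $\epsilon\in(0,1)$ and put $R=3J/\epsilon$. By the preceding steps it is likely that
\[
\sup_{\|u\|_2\le1}\|\gamma\beta_u\|_2\le2,\qquad\|q\gamma\|_2\le3,\qquad\|q(|\gamma|-R)_+\|_2\le\epsilon/J.
\]
These conditions involve only $\bG m$, and they imply $\|z_f\|_2\le2J\mu$. To use \eqref{eq:chevet} we bound $\E'\sup_f|\av{f\bar\gamma\gamma'}|$, where $\E'$ averages over an independent copy $\gamma'$ of $\gamma$.

For $f=\overline W\beta_u$, the supremum is at most the norm of $L^{-1}\sum_\omega(\overline{W\gamma}\,\gamma')(\omega)\,b_\omega^*$. The mean square of this norm is at most $\kappa\|W\gamma\|_2^2/L\le9\kappa/L$.

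For $f=W\vartheta_a\overline{\beta_a}$, write $\gamma=\gamma^\flat+\gamma^\sharp$ with $|\gamma^\flat|\le R$ and $|\gamma^\sharp|=(|\gamma|-R)_+$. By Lemma~\ref{lm:width}, applied to the field $\overline{\gamma^\flat}\gamma'$, the first part contributes at most $CR\sqrt{\kappa\log L/L}$. Since $|f|\le Jq^2/4$, the second contributes at most $\frac J4\av{q^2|\gamma^\sharp|}\le\epsilon/2$.

Take $\epsilon=\eta/4$ and a large constant in the sample bound. By \eqref{eq:chevet}, the supremum over (iii) has conditional mean at most $\eta/2$. By Gaussian concentration it exceeds $\eta$ with conditional probability at most $\exp(-c\eta^2L/(J\mu)^2)$. This completes (a).

\emph{Part (c).} On each half of the frequencies the $\zeta(\omega)$ are independent and bounded by $R^2$. Symmetrization and contraction bound the expected supremum by $CR^2\E\sup_f|\av{\nu f}|$, with $\nu(\omega)$ independent standard normal. By Lemma~\ref{lm:width} this is at most $CR^2\sqrt{\kappa\log L/L}$. The same lemma gives $\|f\|_2\le\sqrt{2\kappa}$, so the supremum is a $2R\sqrt{2\kappa/L}$-Lipschitz function of $\sqrt L\,\bG m$. Gaussian concentration finishes the proof.\qed

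\subsection{Proof of Lemma \ref{lm:subg}}

Apply Proposition~\ref{pr:vh} to each row of $\sqrt L\,\bC/\tau$, independently across rows. Writing $\E_\bC$ for expectation given $\bC$, we obtain a Gaussian matrix $\bG$ with
\[
\bC=\rho\,\E_\bC\bG,\qquad\rho=c_0\tau.
\]
Jensen's inequality gives $\rho\ge1$. Given $\bC$, the rows of $\bR=\rho\bG-\bC$ are independent and centered.

Likely bounds pass through the coupling. If $\Phi=\Phi(\bG)\ge0$ and $\epsilon>0$ is fixed, then
\[
\Prob\{\E_\bC\Phi>2\epsilon\}\le\epsilon^{-1}\E[\Phi1_{\Phi>\epsilon}]
\le\epsilon^{-1}(\E\Phi^2)^{1/2}\,\Prob\{\Phi>\epsilon\}^{1/2}.
\]
Every $\Phi$ used below is at most $CL^C(1+\|\bG\|_F)^4$. So if $\Phi\le\epsilon$ is likely, then $\E_\bC\Phi\le2\epsilon$ is likely.

\emph{The bound on $U_\Lambda$.} This functional is convex, so $U_\Lambda(\bC)\le\rho\E_\bC U_{\Lambda/\rho}(\bG)$. By Lemma~\ref{lm:gauss}(b), $U_\Lambda(\bC)\le\eta$ is likely when $\Lambda\ge6\rho^2/\eta$.

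\emph{The bound on $Q_J$.} Conditional independence of the rows gives
\[
\E_\bC\big[\widehat{\bR v}(\omega)\,\overline{\widehat{\bR v'}(\omega)}\big]
=\sum_t\E_\bC[(\bR v)_t(\bR v')_t]=v^T\big(\rho^2\E_\bC[\bG^T\bG]-\bC^T\bC\big)v',
\]
which does not depend on $\omega$. Since $\rho\gamma_v=g_v+\widehat{\bR v}$, we have at every frequency
\begin{equation}\label{eq:identity}
g_v\overline{g_{v'}}-v^Tv'=\rho^2\,\E_\bC\big[\gamma_v\overline{\gamma_{v'}}-v^Tv'\big]+v^T\Xi v',
\end{equation}
where $\Xi=(\bC^T\bC-\bI)-\rho^2\E_\bC[\bG^T\bG-\bI]$.

For unit $v$, $\|\bC v\|_2^2$ has mean $1$ and is a sum of $L$ independent variables of subexponential norm at most $\tau^2/L$. Bernstein's inequality and a net show that $\|\bC^T\bC-\bI\|\le\epsilon$ is likely for every fixed $\epsilon$. As $\|\bG^T\bG-\bI\|\le Q_J(\bG)$, the same is true of $\|\Xi\|$. By \eqref{eq:identity},
\[
Q_J(\bC)\le\rho^2\E_\bC Q_J(\bG)+4\|\Xi\|,
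\]
so Lemma~\ref{lm:gauss}(a) makes $Q_J(\bC)\le\eta$ likely.

\emph{The bound on $S_\Lambda$.} Split $\rho^2|\gamma|^2=\zeta+\zeta'$ with $\zeta=\min(\rho^2|\gamma|^2,16\Lambda^2)$. Then \eqref{eq:identity} gives
\begin{equation}\label{eq:split}
|g|^2-1=\E_\bC[\zeta-\E\zeta]+\E_\bC\zeta'-\E\zeta'+m^T\Xi m.
\end{equation}
By \eqref{eq:elem}, $\E\zeta'\le\rho^4/\Lambda^2$. We show that $\E_\bC\zeta'$ can be large only at peaks of $g$. Put $n=\widehat{\bR m}$. Using $(t^2-16\Lambda^2)_+\le2(t-2\Lambda)_+^2$ for $t\ge0$, and then \eqref{eq:elem},
\[
\zeta'\le2(|g|+|n|-2\Lambda)_+^2\le4(|g|-\Lambda)_+^2+\frac{|n|^4}{4\Lambda^2}.
\]
Given $\bC$, $n(\omega)$ is a sum of the independent centered variables $(\bR m)_t$ with unimodular coefficients. Expanding the fourth power, and using $\bR=\rho(\bG-\E_\bC\bG)$, gives for all $\omega$
\[
\E_\bC|n(\omega)|^4\le3\E_\bC\|\bR m\|_2^4\le48\rho^4\,\E_\bC\|\bG m\|_2^4.
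\]
It is likely that $\|\bG m\|_2^4\le2$, and hence that $\E_\bC\|\bG m\|_2^4\le4$. On the latter event,
\[
0\le\E_\bC\zeta'\le4(|g|-\Lambda)_+^2+48\rho^4/\Lambda^2.
\]
For $a$ and $f$ as in \eqref{eq:S} we have $|f|\le q|\beta_a|$ and $\av{|f|}\le1$. So \eqref{eq:split} yields
\[
|\av{(|g|^2-1)f}|-4\av{(|g|-\Lambda)_+^2q|\beta_a|}
\le\E_\bC\sup_{f}|\av{(\zeta-\E\zeta)f}|+\|\Xi\|+\frac{49\rho^4}{\Lambda^2}.
\]
Set $\ell(\eta)=14\rho^2/\eta$. For $\Lambda\ge\ell(\eta)$ the last term is at most $\eta/4$. It is likely that the other two are also at most $\eta/4$, by Lemma~\ref{lm:gauss}(c) with $R=4\Lambda/\rho$ and by the bound on $\Xi$.\qed

\subsection{Proof of Lemma \ref{lm:heavy}}

Fix $r$ with $4<r<\min(p,5)$. Set to zero the entries of $\sqrt L\,\bC$ whose modulus exceeds a level $T$, and center the result. This changes each entry of $\sqrt L\,\bC$ by at most $2(\tau^pT^{r-p})^{1/r}$ in $L^r$. Rescale the columns by deterministic factors to get a matrix $\bC'$ with $\E\bC'^T\bC'=\bI$. Apart from the common factor $L^{-1/2}$, these factors tend to $1$ uniformly as $T\to\infty$. So for each $\epsilon>0$ there is $T=T(\epsilon,p,\tau)$ such that $\bC'$ satisfies (S) with parameter $O(T)$, while $\bC''=\bC-\bC'$ has independent centered entries with
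\[
\|\sqrt L\,\bC''_{tn}\|_{L^r}\le\epsilon,\qquad\|\sqrt L\,\bC''_{tn}\|_{L^p}\le5\tau.
\]
Write $g_v=g'_v+g''_v$ accordingly.

Let $\bD$ be the real symmetric circulant matrix with Fourier multiplier $q$. Define the seminorm
\[
\mathsf N(s)=\sup_{f\in\cF}\av{|\hat s|^2f}^{1/2},\qquad
\cF=\{q|\beta_a|:\dn{a}\le1\}\cup\{|\beta_u|^2:\|u\|_2\le1\}.
\]
We claim that for each $\theta\in(0,\frac18]$ there is $\epsilon=\epsilon(\theta,p,\tau)$ such that, under \eqref{eq:LM},
\begin{equation}\label{eq:rem}
\|\bD\bC''\|\le\theta\qquad\text{and}\qquad\mathsf N(\bC''m)\le\theta
\end{equation}
with probability at least $1-CNL^{1-p/2}$.

\emph{The first bound in \eqref{eq:rem}.} We have $\|\bD\|\le2\mu$ and $\|\bD e_t\|_2=\|q\|_2\le2$. Since $\mu^2N\le L$, Proposition~\ref{pr:ver} gives $\E\|\bD\bC''\|\le C_r\epsilon$. Choose $\epsilon$ so that this is at most $\theta/4$, and apply Proposition~\ref{pr:el} with $t=\theta/2$ to the summands $\bC''_{tn}\bD e_te_n^T$. Here $\sigma^2\le C\mu^2/L\le C\kappa/L$, and the $p$th moments sum to at most $CNL^{1-p/2}$. Under \eqref{eq:LM} the exponential term is at most $L^{-p}$.

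\emph{The second bound in \eqref{eq:rem}.} First fix $s\in\R^L$. Let $\nu$ be a standard Gaussian vector, let $z=\widehat{s\odot\nu}$, and let $z'$ be an independent copy of $z$. Then $\E|z(\omega)|^2=\|s\|_2^2$, and the fields $(z\pm z')/\sqrt2$ are again independent copies of $z$. Every $f\in\cF$ is nonnegative with $\av{f}\le1$. Jensen's inequality and $|z|^2-|z'|^2=\operatorname{Re}[(z+z')\overline{(z-z')}]$ therefore give
\[
\E\mathsf N(s\odot\nu)^2\le\|s\|_2^2+2\E\sup_{f\in\cF}|\av{z\overline{z'}f}|.
\]
Given $z'$, Parseval's identity shows that Lemma~\ref{lm:width} applies to $z\overline{z'}$ with $\sigma=\sqrt L\|s\|_\infty\|z'\|_\infty$. Also $\E\|z'\|_\infty\le C\|s\|_2\sqrt{\log L}$. Since $\kappa\log^2L\le L$ and $\|s\|_2\le\sqrt L\|s\|_\infty$, we conclude that
\begin{equation}\label{eq:level}
\E\mathsf N(s\odot\nu)^2\le C\sqrt L\,\|s\|_\infty\|s\|_2.
\end{equation}

By the Marcinkiewicz--Zygmund inequality, $\bC''m=C_r\epsilon\,\xi/\sqrt L$, where the $\xi_t$ are independent and centered with $\E|\xi_t|^r\le1$. Split $\xi/\sqrt L=\sum_{j\ge0}s^{(j)}$, where $s^{(0)}$ keeps the coordinates with $|\xi_t|\le1$ and $s^{(j)}$, $j\ge1$, keeps those with $2^{j-1}<|\xi_t|\le2^j$. Then
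\[
\sqrt L\,\|s^{(j)}\|_\infty\le2^j,\qquad\E\|s^{(j)}\|_2^2\le2^{-(j-1)(r-2)}.
\]
Gaussian symmetrization, followed by \eqref{eq:level} conditionally on $\xi$, gives
\[
\E\mathsf N(\bC''m)\le C_r\epsilon\sum_{j\ge0}\E\mathsf N(s^{(j)}\odot\nu)
\le C_r\epsilon\sum_{j\ge0}2^{j/2-(j-1)(r-2)/4}.
\]
The series converges because $r>4$, so the mean is at most $\theta/4$ for small $\epsilon$.

Now apply Proposition~\ref{pr:el} to the summands $(\bC''m)_te_t$. As $\mathsf N(e_t)\le1$, their $p$th moments sum to at most $CL^{1-p/2}$. For $f\in\cF$, Lemma~\ref{lm:width} gives $\|f\|_\infty\le\sqrt L\|f\|_2\le\sqrt{2\kappa L}$. Thus $\mathsf N(s)^2\le\sqrt{2\kappa L}\,\|s\|_2^2$ and $\sigma^2\le C\sqrt{\kappa/L}$. The exponential term is $\exp(-c\theta^2\sqrt{L/\kappa})$, which is at most $L^{-p}$ under \eqref{eq:LM}. This proves \eqref{eq:rem}.

\emph{Passing from $\bC'$ to $\bC$.} Work on \eqref{eq:rem} and on the event of Lemma~\ref{lm:subg} for $\bC'$, with accuracy $\theta$ and with $4$ in place of $16$. That lemma requires $\Lambda$ to exceed a number depending only on $\theta,p,\tau$. Under \eqref{eq:LM} its failure probability is at most $L^{-p}$.

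The triangle inequality gives $U_\Lambda(\bC)\le U_\Lambda(\bC')+\|\bD\bC''\|\le2\theta$.

For $Q_J$, note that \eqref{eq:rem} says $\|qg''_v\|_2\le\theta$ and $\|g''\beta_u\|_2\le\theta$ for unit $u,v$, and that $\bC'$ satisfies \eqref{eq:basic}. In every triple, $|f|$ is bounded by $|\beta_u|^2$, $q|\beta_u|$ or $Jq^2$. Expanding $g_v\overline{g_{v'}}$ and applying Cauchy--Schwarz gives $Q_J(\bC)\le Q_J(\bC')+CJ\theta\le CJ\theta$, with $C$ absolute.

For $S_\Lambda$, take $a,f$ as in \eqref{eq:S} and put
\[
F=q|\beta_a|,\qquad\Sigma=\av{(|g|-\Lambda)_+^2F},\qquad\Sigma'=\av{(|g'|-\Lambda)_+^2F}.
\]
Since $\av{|g''|^2F}\le\theta^2$, we have $\Sigma'\le2\Sigma+2\theta^2$. The bound for $\bC'$ gives $\av{|g'|^2F}\le2+4\Sigma'$, so
\[
\big\langle\big||g|^2-|g'|^2\big|F\big\rangle\le2\theta\sqrt{2+4\Sigma'}+\theta^2\le4\theta+4\Sigma'.
\]
Hence $|\av{(|g|^2-1)f}|\le5\theta+8\Sigma'\le21\theta+16\Sigma$, that is, $S_\Lambda(\bC)\le21\theta$.

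Taking $\theta=\eta/21$ bounds $U_\Lambda$ and $S_\Lambda$, and defines $\ell(\eta)$ independently of $J$. A second truncation with $\theta=c\eta/J$ bounds $Q_J$.\qed

\section{Supporting lemmas}\label{sec:support}

Let $k_\omega(\omega')=b_{\omega'}^*b_\omega$. Then $\|k_\omega\|_2^2=\|b_\omega\|_2^2\le\kappa$ and $\beta_a=L^{-1}\sum_\omega\beta_a(\omega)k_\omega$.

\begin{lem}\label{lm:weight}
There is an even function $q$ satisfying \eqref{eq:q} and $\|qk_\omega\|_2^2\le2\kappa\,q(\omega)^2$ for all $\omega$.
\end{lem}

\begin{proof}
Define $\Pi f(\omega)=\kappa^{-1}\av{|k_\omega|^2f}$. The matrix of $\Pi$ is symmetric and nonnegative, with row sums at most $1$. So $\Pi$ increases neither the mean nor the maximum of a nonnegative function. It preserves even functions because $b_{-\omega}=\overline{b_\omega}$. Set
\[
q^2=\sum_{j\ge0}2^{-j}\Pi^j(1+|W|^2).
\]
Then $1+|W|^2\le q^2\le2(1+\mu^2)\le4\mu^2$, $\av{q^2}\le4$ and $\Pi q^2\le2q^2$.
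\end{proof}

\begin{lem}\label{lm:width}
Let $\cF$ consist of the functions $|\beta_u|^2$ with $\|u\|_2\le1$, together with
\[
q\beta_a,\qquad q|\beta_a|,\qquad\overline W\beta_a,\qquad W\vartheta_a\overline{\beta_a}\qquad(\dn{a}\le1).
\]
Then $\|f\|_2\le\sqrt{2\kappa}$ on $\cF$. If $z$ is a centered complex field with jointly Gaussian real and imaginary parts, and $\E|\av{zf}|^2\le\sigma^2\|f\|_2^2/L$ for every function $f$, then
\[
\E\sup_{f\in\cF}|\av{zf}|\le C\sigma\sqrt{\kappa\log L/L}
\]
with an absolute constant $C$.
\end{lem}

\begin{proof}
Let $z_0(\omega)$ have standard normal real and imaginary parts, all independent. Then $\operatorname{Re}\av{z_0f}$ has variance $\|f\|_2^2/L$.

Put $\psi_\omega=qk_\omega/q(\omega)$, so that $\|\psi_\omega\|_2\le\sqrt{2\kappa}$ by Lemma~\ref{lm:weight}. We have
\[
q\beta_a=\frac1L\sum_\omega q(\omega)\beta_a(\omega)\,\psi_\omega,
\]
and the moduli of the coefficients sum to $\dn{a}\le1$. Hence $\|q\beta_a\|_2\le\sqrt{2\kappa}$ and
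\[
\E\sup_a\operatorname{Re}\av{z_0q\beta_a}\le\E\max_\omega|\av{z_0\psi_\omega}|\le C\sqrt{\kappa\log L/L}.
\]
Next, $\av{|\beta_u|^4}\le\kappa$, and Proposition~\ref{pr:tropp} gives
\[
\E\sup_u\operatorname{Re}\av{z_0|\beta_u|^2}
\le\E\Big\|\frac1L\sum_\omega\operatorname{Re}z_0(\omega)\,b_\omega b_\omega^*\Big\|\le C\sqrt{\kappa\log L/L}.
\]

Each of the remaining three families is the image of $\{q\beta_a\}$ under pointwise $1$-Lipschitz maps of $\mathbb{C}$ that fix zero. For the last family the map is
\[
\zeta\mapsto\frac Wq\,\bar\zeta\,\Big(1-\frac{|\zeta|}{Jq^2}\Big)_+,
\]
whose radial and tangential derivatives have modulus at most $1$. Such maps increase neither norms nor distances. The Sudakov--Fernique inequality now compares each of $\pm\operatorname{Re}\av{zf}$ and $\pm\operatorname{Im}\av{zf}$, on each of the five families, with $\sigma$ times one of the two processes above. All these suprema are nonnegative, since every family contains zero. Adding the bounds proves the lemma.
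\end{proof}

\end{document}
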